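\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\newcommand{\tail}{\mathrm{tail}}

\begin{document}

\title{Exact Weighted Sampling Without Replacement from Sliding Windows and Strict Turnstile Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Braverman, Ostrovsky and Vorsanger (IPL 2015) showed how to draw a weighted $k$-sample without replacement from a stream in fixed memory and with no loss of precision. They left sliding windows and streams with deletions open.

We solve both problems for bounded integer weights and streams that are fixed in advance. Our samplers have exactly the right distribution, use no random oracle, and keep $k\cdot\mathrm{polylog}$ words between updates on every execution, even if the weight of a key is spread over many updates. For sliding windows the sampler never fails. If every key occurs once and carries a one-word label, we determine the optimal memory up to a constant factor. With deletions we require nonnegative final weights, and the sampler may report failure with a small prescribed probability. Both of these restrictions are necessary.
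\end{abstract}

\section{Introduction}

A \emph{random sample} is among the most widely used summaries of a data stream. In a weighted sample \emph{without replacement}, keys are drawn one after another, each in proportion to its weight among the keys not yet drawn. On skewed data this is far more informative than sampling \emph{with replacement}, which may return the same heavy key every time.

The standard algorithm, due to Efraimidis and Spirakis \cite{es}, ranks the keys by random real numbers. Rounding these numbers changes the distribution, and refining them on demand gives up any fixed bound on the memory. Braverman, Ostrovsky and Vorsanger \cite{bov} avoided this choice with Cascade Sampling, which is exact and always uses $O(k)$ words. It assumes that each key arrives once, with its full weight, and stays forever. Their paper closes by asking about sliding windows and streams with deletions.

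In these models the sampler can no longer keep the numbers that define its target distribution. Even the total weight of a window takes linear memory to compute exactly \cite{dgim}. In this paper we show that exact sampling without replacement is nevertheless possible in both models, with worst-case memory nearly linear in $k$.

\subsection{Related Work}

Vitter \cite{vitter} studied uniform reservoir sampling, and Chaudhuri, Motwani and Narasayya \cite{cmn} gave a weighted sampler with replacement. Random ranks underlie both \cite{es} and the bottom-$k$ sketches of Cohen and Kaplan \cite{ck}. Pettie and Wang \cite{pw} sample exactly, also without replacement, by a large class of functions of the accumulated weight. They assume a random oracle, and their streams have no deletions or expirations.

Babcock, Datar and Motwani \cite{bdm} introduced sampling from sliding windows, with memory bounds that hold with high probability. Braverman, Ostrovsky and Zaniolo \cite{boz} obtained worst-case bounds for \emph{uniform} samples: $O(k)$ words for the last $N$ elements, and $O(k\log N)$ words for windows of fixed duration. Gemulla and Lehner \cite{gl} showed that a logarithm is needed in the second case. Splitting an element into unit copies extends \cite{boz} to weighted sampling with replacement. It does not help without replacement, since all sampled copies may belong to one element. Blank et al.\ \cite{exp} sample with weights under arbitrary expiration times, again with replacement and with a probabilistic memory bound.

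Sampling with deletions goes back to Frahling, Indyk and Sohler \cite{fis}, among others. The samplers of Jayaram and Woodruff \cite{jw} have additive error $1/\mathrm{poly}(n)$. Cohen, Pagh and Woodruff \cite{cpw} combine $O(k\log n)$ of them to sample without replacement, with a small error in variation distance. Jayaram, Woodruff and Zhou \cite{jwz} study single samples with no error at all. They prove that linear memory is needed if weights may be negative, and they give algorithms for sliding windows and, with several passes, for deletions.

We know of no published algorithm in either model that samples exactly, with weights and without replacement, in sublinear worst-case memory.

\subsection{Results}

Let there be $n$ possible keys, with integer weights whose total at query time is at most $M$. All streams are fixed in advance. Memory means the state kept between updates, and all bounds on it hold on every execution.

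For \emph{sliding windows} in which keys may repeat, we give an exact sampler that never fails and uses $O(k\log M\log(nM))$ words (Theorem~\ref{thm:window}). The window may be chosen at query time.

If every key occurs once, as in \cite{bov}, with a weight in $\{1,\dots,U\}$, we obtain tight bounds for elements with one-word labels (Theorem~\ref{thm:distinct}). The last $N$ elements take $\Theta(\min\{N,k\log 2U\})$ words. A window of fixed duration with at most $N$ elements takes $\Theta(\min\{N,k\log(2NU/k)\})$ words in the worst case. Setting $U=1$ recovers the bounds of \cite{boz}.

For \emph{streams with deletions} and nonnegative final weights, we give a sampler that fails with probability at most $\delta$ and is exact otherwise. It uses $O(k\log^5 n\log(nM)\log(1/\delta))$ words (Theorem~\ref{thm:del}).

\subsection{Intuition}

It is natural to draw with replacement until $k$ distinct keys appear, and to give up when a budget of draws runs out. This is biased, because the chance of running out depends on which keys were drawn.

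Our remedy has two parts. First, we arrange the draws so that a budget of $O(k\log(nM))$ runs out with probability $(nM)^{-\Omega(k)}$, however skewed the weights are. We also make sure that the probability lost by an outcome depends only on $O(k)$ counters associated with that outcome. Second, we \emph{guess} the outcome before the stream begins and maintain its counters exactly. We call this guess a \emph{witness}. The guess is almost always wrong, but it is right much more often than the budget runs out. When it is right, we compute the lost probability and restore it.

Correcting a tiny error on a rare branch is a known device in perfect sampling; see G\"obel et al.\ \cite{glmp}. There the rare branch can examine the whole input. Here it has to fit in the same small memory as everything else.

\section{Definitions}

Let $n,M\ge2$ and $1\le k\le n$. For a nonnegative integer vector $x$ indexed by $[n]$, write $x(S)=\sum_{i\in S}x_i$ and $|x|=x([n])$. We view key $i$ as consisting of the \emph{units} $(i,1),\dots,(i,x_i)$.

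\begin{definition}
Let $h$ be the smaller of $k$ and the number of keys of positive weight. A \textbf{$k$-sample without replacement} equals the list $o=(i_1,\dots,i_h)$ of distinct keys with probability
\[
\mu(o)=\prod_{j=1}^{h}\frac{x_{i_j}}{|x|-x_{i_1}-\dots-x_{i_{j-1}}}.
\]
For all other lists, $\mu(o)=0$.
\end{definition}

\begin{definition}
A \textbf{stream} is a sequence of updates $(i,w)$ with $i\in[n]$ and $w$ an integer. In the \textbf{sliding window model}, $1\le w\le M$ and the updates have nondecreasing timestamps. A query names a time. Updates from that time on are \textbf{active} and form the window, and the others are \textbf{expired}. The weight $x_i$ is the sum of the active updates of $i$. In the \textbf{strict turnstile model}, $w$ may be negative, $x_i$ is the sum of all updates of $i$, and $x\ge0$ at query time. In both models $|x|\le M$ at query time.
\end{definition}

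\begin{definition}
A sampler is \textbf{exact} if, for every fixed stream and query, its output has distribution $\mu$ conditioned on not reporting failure.
\end{definition}

A sampler may toss coins of rational bias, which fair bits simulate exactly. Any random choice that it wants to reuse counts toward its memory. A word holds a timestamp or $O(\log(nM))$ bits. As in reservoir sampling, the answers to different queries need not be independent.

Our basic tool for windows is a unit sample that knows its own position, as in \cite{boz}.

\begin{definition}
Take a sequence of updates of total weight $\alpha$, and number its units $1,\dots,\alpha$ from newest to oldest. A \textbf{probe} is a uniform index $c\in[\alpha]$, stored with the timestamp of that unit.
\end{definition}

If the sequence has active weight $\gamma$, the probe tells us whether $c\le\gamma$, although $\gamma$ is unknown. Probes of two adjacent sequences yield a probe of their union: choose one sequence in proportion to its weight, and shift the index if it is the older one. A sequence \emph{straddles} if it has both active and expired updates.

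We write $\mathrm{Exp}(z)$ for an exponential variable of rate $z$.

\section{Tower Sampling}\label{sec:tower}

We first split an arbitrary window into at most $4k$ parts that contain one key each, and a remainder that is light.

For each \emph{scale} $\ell=0,\dots,\lceil\log_2(M+1)\rceil$ we cut the stream into \emph{epochs}. An epoch starts with $2k$ empty columns and fills them by the Space-Saving rule of Metwally, Agrawal and El Abbadi \cite{ss}. On an update $(i,w)$, if $i$ owns no column, it takes over a lowest one. Then $w$ units of $i$ are stacked on its column, one per cell, with heights counted from $1$. The epoch is \emph{complete} once all columns have height at least $2^\ell$, and then a new epoch starts.

We retain the current epoch and the last complete one, using an empty epoch if none is complete yet. Their cells of height less than $2^\ell$, filled or not, form the \emph{base}. It has $A=4k(2^\ell-1)$ cells. The units of one column at heights $2^\ell$ and above form a \emph{tower}. The whole construction is deterministic.

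\begin{lemma}\label{lem:split}
All units of a tower belong to one key. For every window there is a scale whose retained epochs contain the window. At the smallest such scale,
\begin{equation}\label{eq:tail}
x([n]\setminus I)\ge A/8\qquad\text{for every } I\subseteq[n] \text{ with } |I|\le k.
\end{equation}
\end{lemma}

\begin{proof}
A column changes owner only when it is lowest in an incomplete epoch, and hence has height less than $2^\ell$. This proves the first claim.

The minimum height never decreases during an epoch. A key loses its column at the minimum height and later resumes above the minimum height. So it occupies at most one cell of each height. In a complete epoch the lowest $2^\ell$ rows are full, so at least $k2^\ell$ of their units belong to keys outside $I$.

A window that is not contained in the retained epochs contains a complete epoch, and then $x([n]\setminus I)\ge k2^\ell$. At the largest scale this contradicts $|x|\le M$. Let $\ell$ be the smallest scale whose retained epochs contain the window. If $\ell=0$, then $A=0$. Otherwise scale $\ell-1$ gives $x([n]\setminus I)\ge k2^{\ell-1}\ge A/8$. \qed
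\end{proof}

We do not know the active weight $z$ of a tower. The next lemma lets us run a clock of rate exactly $z$ anyway. It uses the exponential histogram of \cite{dgim}, and a description of a minimum by record positions that is familiar from consistent weighted sampling \cite{ioffe}.

\begin{lemma}\label{lem:clock}
A tower can be summarized in $O(\log M)$ words so that, for any window, we can tell whether its active weight $z$ is zero. If $z\ge1$, we can produce an integer $C>z$ with
\begin{equation}\label{eq:pareto}
P(C=s)=\frac{z}{s(s-1)}\qquad(s>z).
\end{equation}
The sum of $\mathrm{Exp}(C)$ and $\mathrm{Exp}(C-1)$, independent given $C$, is distributed as $\mathrm{Exp}(z)$.
\end{lemma}

\begin{proof}
Group the additions to the tower into consecutive buckets. Each bucket stores its weight, its first and last timestamps, and two independent probes. A new addition forms its own bucket. We drop a bucket when the weight after it exceeds $M$, since it can never be active again. We merge two adjacent buckets whenever their joint weight is at most half of the weight after them. When no merge is possible, the cumulative weight grows by a factor $3/2$ with every two buckets. So there are $O(\log M)$ buckets.

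If no bucket straddles, then $z$ is known and we sample (\ref{eq:pareto}) directly, by doubling and bisection. Otherwise let the straddling bucket have weight $\alpha$, let $\beta$ be the weight after it, and put $\bar z=\alpha+\beta$. This bucket came from a merge, so $\alpha\le\beta/2$.

Let $c$ be its first probe and $s=\beta+c$. If the probe is expired, that is, if $s>z$, toss two coins with biases
\[
\frac{\alpha\bar z}{s(s-1)}\qquad\text{and}\qquad\frac{z}{\bar z},
\]
and output $s$ if both show heads. The first bias is known, and it is at most $1$ because $\alpha\bar z\le3\beta^2/4$. For the second coin, declare heads with probability $\beta/\bar z$, and otherwise declare heads exactly if the second probe is active.

Each $s$ with $z<s\le\bar z$ is thus output with probability $z/(s(s-1))$. These probabilities sum to $1-z/\bar z$. In the remaining case we sample from (\ref{eq:pareto}) with $\bar z$ in place of $z$, which gives each $s>\bar z$ its correct probability.

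For the last claim, let $\xi_1,\xi_2,\dots$ be independent copies of $\mathrm{Exp}(1)$ and let $\xi=\min_{j\le z}\xi_j$, which is $\mathrm{Exp}(z)$. The first index $C>z$ with $\xi_C<\xi$ satisfies $P(C>s)=z/s$, so it has distribution (\ref{eq:pareto}). The event $C=s$ depends only on the relative order of $\xi_1,\dots,\xi_s$, which is independent of their sorted values. On this event $\xi$ is the second smallest of these values, and that is distributed as $\mathrm{Exp}(s)+\mathrm{Exp}(s-1)$. \qed
\end{proof}

Fix a window and the smallest scale $\ell$ from Lemma~\ref{lem:split}. Let $r_i$ be the number of active units of key $i$ in the base. We define the following \emph{race}.

Each tower with active weight rings its key after time $\mathrm{Exp}(C)+\mathrm{Exp}(C-1)$. Independently, \emph{base events} occur at rate $A$. Each selects an independent uniform base cell, and if the cell holds an active unit, the key of that unit rings. Keys are listed when they first ring. The race stops when $k$ keys are listed or no events remain. A base event that lists no new key is \emph{idle}.

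Only the order of the events matters. To run the race, we repeatedly choose the next event in proportion to its rate: $A$ for the base, and $C$ or $C-1$ for each tower that has not rung, according to its stage. No real numbers are needed.

\begin{lemma}\label{lem:race}
The race lists $o$ with probability $\mu(o)$. Suppose $\ell\ge1$, and for $o=(i_1,\dots,i_k)$ with $\mu(o)>0$ put
\[
S_j=[n]\setminus\{i_1,\dots,i_{j-1}\},\qquad
\theta_j=\frac{A-r(S_j)}{A-r(S_j)+x(S_j)}.
\]
Let $e_j$ count the idle events that occur while $j-1$ keys are listed. Then $\theta_j\le8/9$. Conditioned on $o$, the $e_j$ are independent, with $P(e_j=e)=(1-\theta_j)\theta_j^{e}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:clock}, after averaging over the probes and the integers $C$, the towers are independent exponential clocks whose rates are their active weights. Each base cell is selected by an independent Poisson process of rate $1$. So while $S_j$ is the set of unlisted keys, a key $i\in S_j$ is listed at rate $x_i$, and idle events occur at rate $A-r(S_j)$. By memorylessness, the probability of $e$ idle events followed by $i_j$ is $\theta_j^e(1-\theta_j)\,x_{i_j}/x(S_j)$. Multiplying over $j$ gives both distributional claims; for $\ell=0$ there are no idle events. The bound on $\theta_j$ follows from (\ref{eq:tail}). \qed
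\end{proof}

\section{Exact Repair and Resulting Algorithm}

The race may need any number of base cells, and we can store only a fixed number. Let $m=O(k\log(nM))$ be the least integer with
\[
2^k(16/17)^m\le\eta,\qquad\text{where }\eta=\frac{1}{2M^{k+1}n^{2k}}.
\]
We say that the race \emph{overflows} if it has $m$ idle events, and we abandon it at that point. For $\mu(o)>0$, let $\omega(o)$ be the probability of overflow given that the unlimited race lists $o$. In Lemma~\ref{lem:race} we have $E[(17/16)^{e_j}]=(1-\theta_j)/(1-17\theta_j/16)\le2$. Markov's inequality gives
\begin{equation}\label{eq:omega}
\omega(o)=P(e_1+\dots+e_k\ge m\mid o)\le\eta.
\end{equation}
Moreover, $\mu(o)$ and $\omega(o)$ are rational numbers that can be computed from $A$, $|x|$, $|r|$, and the values $x_i,r_i$ for the keys $i$ of $o$.

The algorithm stores the following, with all random choices independent.
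\begin{enumerate}
\item For each scale, the timestamp of the last update before the retained epochs, if there is one. For each retained epoch, the owners of the columns, their heights capped at $2^\ell$, and the summaries of the towers.
\item For each retained epoch of each scale $\ell\ge1$, a list of $m+k$ independent uniform base cells, chosen when the epoch starts. A chosen cell records a key and a timestamp when it is filled. A base event picks one of the two epochs by a fair coin and reads its next unused cell. These cells suffice until the race stops or overflows.
\item The \emph{default list} $D$ of the $k$ most recently updated distinct keys.
\item The \emph{witness}: uniform lists $u,v\in[n]^k$ and a uniform residue $\phi$ modulo $M$. It counts the total arriving weight and the arriving weight of each key in $u$ and $v$. For every scale it also counts how much of each of these went to the base. All its counters are reset just before each update whose index is $\phi$ modulo $M$.
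\end{enumerate}

The witness is \emph{aligned} if its last reset came just before the first active update. We test this by storing the timestamps on both sides of the reset. A nonempty window has at most $M$ updates, so alignment has probability exactly $1/M$. An aligned witness knows $|x|$, $|r|$, and $x_i,r_i$ for all its keys.

\begin{theorem}\label{thm:window}
In the sliding window model, Algorithm~\ref{alg} is an exact sampler of $k$ keys without replacement. It never fails, and it uses $O(k\log M\log(nM))$ words on every execution.
\end{theorem}

\begin{proof}
There are $O(\log M)$ scales, and each takes $O(m+k\log M)$ words.

If $\ell=0$, there are no base events and Lemma~\ref{lem:race} gives the result. Let $\ell\ge1$. By (\ref{eq:tail}) more than $k$ keys are active. Hence all keys of $D$ are active and $\mu(D)\ge M^{-k}$. By (\ref{eq:omega}),
\[
q(v)\le\frac{Mn^{2k}\eta}{M^{-k}/2}=1.
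\]
The witness holds all the numbers needed to compute $q(v)$, so step 4 is well defined.

The list $D$ is determined by the stream. Fix $o\ne D$. If $\mu(o)=0$, then $o$ is never output. Otherwise step 3 outputs $o$ with probability $\mu(o)(1-\omega(o))$. The witness is independent of the race, so step 4 outputs $o$ with probability
\[
\mu(D)(1-\omega(D))\cdot\frac{1}{Mn^{2k}}\cdot q(o)=\mu(o)\,\omega(o).
\]
Thus every $o\neq D$ has probability exactly $\mu(o)$. The algorithm always outputs a list, so $D$ has the remaining probability, which is $\mu(D)$. \qed
\end{proof}

\begin{algorithm}[H]
\caption{Tower Sampling: answering a query}\label{alg}
\begin{enumerate}
\item Find the smallest scale $\ell$ whose retained epochs contain the window, and run the race. If $\ell=0$, output its list.
\item If the race overflows, output $D$.
\item If the race lists $o\ne D$, output $o$.
\item If the race lists $D$, the witness is aligned, $u=D$, $v\ne D$ and $\mu(v)>0$, output $v$ with probability
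\[
q(v)=\frac{Mn^{2k}\,\mu(v)\,\omega(v)}{\mu(D)\,(1-\omega(D))}.
\]
\item If nothing has been output, output $D$.
\end{enumerate}
\end{algorithm}

\section{Optimal Memory for Distinct Elements}

Suppose now that every key occurs once, with a weight in $\{1,\dots,U\}$, and call the updates \emph{elements}. The window is either the last $N\ge k$ elements, or the elements of the last $\Delta$ time units, of which there are never more than $N$. We take $M=NU$. A stored element now comes with its exact weight, and no witness is needed.

Let $\tail(S)$ be the weight of a set $S$ without its $k$ heaviest elements, with ties broken by arrival. This function is monotone, and for disjoint sets
\begin{equation}\label{eq:super}
\tail(S\cup S')\ge\tail(S)+\tail(S').
\end{equation}
Independent $k$-samples of disjoint sets of known weight can be \emph{interleaved} into a $k$-sample of the union. At each step, choose a set in proportion to its remaining weight and take the next entry of its sample.

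We divide the stream into consecutive buckets. A bucket $B$ stores its first and last timestamps and its $k$ heaviest elements. The other elements form its \emph{light set} $L$. The bucket also stores the weight $\alpha=\tail(B)$ of $L$ and, if $\alpha>0$, a $k$-sample of $L$ and $k$ probes of $L$, all independent. Each heavy element and each probe records how much weight of $B$ is newer than it. These offsets determine the index of a probe within $L$.

Adjacent buckets can be merged. The new light set consists of the two old ones and at most $k$ formerly heavy elements, which we treat as singleton sets. We interleave the samples of these parts. For the $j$-th probe we choose a part in proportion to its weight and take its $j$-th probe, generated afresh for a singleton. Offsets in the older bucket increase by the weight of the newer one.

Put $t=0$ for windows of fixed duration. For the last $N$ elements put $t=N/4$ and assume $N\ge4k$, since otherwise we can store the window. Write $B^{+}$ for the set of elements that arrived after $B$. Each new element forms its own bucket. We then drop the fully expired buckets, and merge adjacent buckets for as long as some union $B$ of two of them satisfies
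\begin{equation}\label{eq:merge}
3\,\tail(B)\le\max\{t,\tail(B^{+})\}.
\end{equation}
Both sides can be computed from the stored weights, and neither is random.

\begin{lemma}\label{lem:buckets}
There are $O(\log(2NU/\max\{t,k\}))$ buckets. A straddling bucket $B$ satisfies $3\,\tail(B)\le\tail(B^+)$.
\end{lemma}

\begin{proof}
Let $T_j$ be the tail of the union of the newest $2j$ buckets. No adjacent pair satisfies (\ref{eq:merge}). So each pair has more than $k$ elements, and we get $T_1>t/3$ and $T_2>k$. By (\ref{eq:super}), also $T_{j+1}\ge\frac43T_j$. All buckets but the oldest are fully active, so their total weight is at most $NU$. This gives the first claim.

Every bucket satisfies (\ref{eq:merge}) when it is created, and by monotonicity at all later times. It remains to treat a straddling $B$ with $3\,\tail(B)\le t=N/4$. It has at most $k+N/12\le N/3$ elements. So $B^+$ has at least $2N/3$ elements, and $\tail(B^+)\ge2N/3-k\ge t$. \qed
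\end{proof}

\begin{theorem}\label{thm:distinct}
For distinct elements with weights in $\{1,\dots,U\}$ there is an exact sampler of $k$ elements without replacement that never fails. On every execution it uses
\begin{enumerate}
\item $O(\min\{N,\,k\log 2U\})$ words for the last $N$ elements;
\item $O(\min\{N,\,k\log(2NU/k)\})$ words for windows of duration $\Delta$ with at most $N$ elements.
\end{enumerate}
If each element carries a one-word label that must be reported with it, both bounds are optimal up to a constant factor, the second for every $\Delta\ge N$.
\end{theorem}

\begin{proof}
The memory bounds follow from Lemma~\ref{lem:buckets}, or from storing the window if that is cheaper. If no bucket straddles, we answer a query by interleaving.

Otherwise let $B$ straddle. Let its light set $L$ have weight $\alpha$ and unknown active weight $\gamma$. Let $Q$ consist of $B^+$ and the active heavy elements of $B$. We know the weight of $Q$ and obtain a $k$-sample of $Q$ by interleaving. If $\alpha=0$, this is the answer. Assume $\alpha>0$.

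We output one element in each of $k$ rounds, reading at most one new entry per round from each of the samples of $L$ and $Q$. At the start of a round, let $a$ be the weight of the elements of $L$ not yet read, and let $g$ be the weight of those already output. Let $b$ be the weight of the elements of $Q$ not yet output. The weight left in the window is $b-g+\gamma$. By Lemma~\ref{lem:buckets}, $b\ge\tail(Q)\ge3\alpha$, so $b-g\ge2\alpha$. Define
\[
f(c)=\frac{a}{b-g+c}\qquad(0\le c\le\alpha).
\]
We toss a coin of bias $f(\gamma)$ by the telescoping method of \cite{boz}. Take an unused probe $c$ of $L$ and declare heads with probability
\[
f(\alpha)+\mathbf{1}[c>\gamma]\cdot\alpha\,\bigl(f(c-1)-f(c)\bigr).
\]
This number lies between $0$ and $\frac13+\frac14$, and its mean over $c$ is $f(\gamma)$.

On heads we read the next entry of the sample of $L$ and output it if it is active. In every other case we output the next entry of the sample of $Q$. Given the past, a remaining active element of $L$ of weight $w$ is output with probability $f(\gamma)\,w/a=w/(b-g+\gamma)$. The rest of the probability is $b/(b-g+\gamma)$, and the remaining elements of $Q$ share it in proportion to their weights. So every round has the required distribution.

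We turn to the lower bounds. Suppose that a \emph{block} of at least $k$ elements of equal weight holds at least a quarter of the weight of the window. Each of the first $\lceil k/2\rceil$ draws falls in the block with probability at least $1/8$. So the sample has at least $k/16$ elements of the block in expectation.

Let $J=\min\{\lfloor N/k\rfloor,\,1+\lfloor\log_4U\rfloor\}$. For $j=J-1,\dots,0$ in this order, send a block of $\lfloor N/J\rfloor$ elements of weight $2^{J-1+j}\le U$, one element per time unit. Each block weighs at least $N/2$, and more than all later blocks together. We can make any one block the oldest part of the window, by appending at most $N$ elements of weight $1$ or by letting time pass. That block then holds at least a quarter of the weight.

Give the elements independent uniform labels of $\kappa$ bits, where $\kappa$ is the word size. From the memory state after the last block, run each of the $J$ continuations and query. In expectation this reveals the labels of at least $kJ/16$ block elements, and almost surely all of them are correct. Fix the random choices of the sampler so that both properties hold over the random labels. A state that reveals $p$ labels then occurs with probability at most $2^{-\kappa p}$. Hence the state has entropy at least $\kappa kJ/16$, which is $\Omega(\min\{N,k\log2U\})$ words.

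For windows of fixed duration we may also use $J=\lfloor\log_2(N/k+1)\rfloor$ blocks, where block $j$ has $2^jk$ elements of weight $1$. The same argument gives $\Omega(k\log(2N/k))$ words, in line with \cite{gl}. The larger of the two lower bounds has the claimed order. \qed
\end{proof}

\section{Reduction for Streams with Deletions}

In the strict turnstile model we follow the plan of \cite{bov} and reduce sampling without replacement to unit sampling. We first construct the unit sampler that the reduction needs. Its counters are sums of $x$ over sets of keys. They can be kept modulo $M+1$, and a known vector $y$ with $0\le y\le x$ can be subtracted from them after the stream. Tables of such sums built from codes have been used for frequency estimation \cite{gm}.

\begin{lemma}\label{lem:unit}
There is a sketch of $O(\log^5n)$ words, consisting of such sums and a random seed, that for every nonzero $x\ge0$ returns each unit of $x$ with probability exactly $1/(2|x|)$, and otherwise fails.
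\end{lemma}

\begin{proof}
Identify the keys with vectors in $\mathbb{F}_2^{d_0}$, where $d_0=\lceil\log_2n\rceil$, and put $\epsilon=1/(4d_0)$. For $1\le d\le d_0$ we use the following family from \cite{aghp}. Let $q$ be the least power of two with $q\ge d/\epsilon$. For $\xi,\zeta\in\mathbb{F}_q$ take the linear functional $i\mapsto\langle\zeta,\sum_j i_j\xi^{j-1}\rangle$ on $\mathbb{F}_2^d$, where the brackets denote the inner product of bit vectors. A nonzero polynomial of degree less than $d$ has fewer than $d$ roots. So at most a fraction $(1+\epsilon)/2$ of the functionals vanish at any given nonzero vector. This stays true when we discard the functionals that are identically zero.

Let $\mathcal H_d$ be the multiset containing both level sets of each remaining functional. It has $O(d_0^4)$ members. Each key $i$ lies in exactly half of them, and at most a fraction $(1+\epsilon)/2$ of those contain any given other key.

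The sketch in dimension $0$ is one counter. In dimension $d$ it stores $|x|$, the sums $x(H)$ for all $H\in\mathcal H_d$, and one uniform $H^*\in\mathcal H_d$. It also stores an independent sketch in dimension $d-1$ of the restriction of $x$ to the hyperplane $H^*$. The total size is $O(d_0^5)$ words.

We show by induction that each unit can be returned with probability exactly $p_d/|x|$, where $p_d=(1+2\epsilon)^{-d}$. This is trivial for $d=0$. For $d\ge1$, start with $y=0$ and $r=x$, and let $e(i)$ be the average of $r(H)$ over the members $H\ni i$. Since $r\ge0$,
\[
e(i)\le r_i+(1+\epsilon)|r|/2.
\]
If some key has $e(i)>(1+2\epsilon)|r|/2$, then $r_i>\epsilon|r|/2$. We may therefore move $\lceil\epsilon|r|/2\rceil$ units from $r_i$ to $y_i$ and keep $r\ge0$. Repeat this, always with the first such key, until $e(i)\le(1+2\epsilon)|r|/2$ for all $i$. Now $x=y+r$, where $y$ is known and does not depend on any random choice.

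With probability $|y|/|x|$, choose a uniform unit of $y$ and return it with probability $p_d$. Otherwise query the inner sketch on the restriction of $r$ to $H^*$, failing if $r(H^*)=0$. It returns a given unit $(i,c)$ of $r$ with probability $p_{d-1}h(i)/2$, where $h(i)$ is the average of $1/r(H)$ over the members $H\ni i$. We can compute $h(i)$, and $h(i)\ge1/e(i)$ by convexity. So we may accept the unit with probability
\[
\frac{2}{(1+2\epsilon)\,|r|\,h(i)}\le1
\]
and return $(i,y_i+c)$. Every unit of $x$ now has probability $p_d/|x|$.

Finally, $p_{d_0}\ge e^{-1/2}>1/2$, and we keep the result with probability $1/(2p_{d_0})$. \qed
\end{proof}

As in \cite{bov,cpw}, each unit sampler will see the stream without what the earlier samplers found. We cannot remove a sampled key, because we do not know its weight. However, a sampled unit $(i,c)$ proves that $c$ units of $i$ can be removed.

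Consider therefore the following \emph{erosion process}. Start with $r=x$. In each step draw a uniform unit $(i,c)$ of $r$, subtract $c$ from $r_i$, and list $i$ if it is new. Stop when $k$ keys are listed or $r=0$. Equivalently, a step chooses $i$ with probability $r_i/|r|$ and replaces $\rho=r_i$ by a uniform $\rho'\in\{0,\dots,\rho-1\}$.

The \emph{tilted process} is the same, except that it chooses $\rho'$ with probability $2(\rho'+1)/(\rho(\rho+1))$. For a complete run $\tau$ with $|\tau|$ steps, let $\pi(\tau)$ and $\tilde\pi(\tau)$ be its probabilities in the two processes. In this section put $m=\lceil k\log_2(n(M+1))\rceil$.

\begin{lemma}\label{lem:erosion}
The list of the erosion process has distribution $\mu$. Every run with $|\tau|>m$ satisfies $\pi(\tau)/\tilde\pi(\tau)\le n^{-k}$.
\end{lemma}

\begin{proof}
The process stops within $|x|$ steps, and unlisted keys keep their full weight. So given the past, and given that a step lists a new key, that key is drawn in proportion to $x$ among the unlisted keys. This proves the first claim.

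A step from $\rho$ to $\rho'$ contributes the factor $(\rho+1)/(2(\rho'+1))$ to $\pi/\tilde\pi$. These factors telescope for each key. With $r$ the final vector,
\[
\frac{\pi(\tau)}{\tilde\pi(\tau)}=2^{-|\tau|}\prod_{i\text{ listed}}\frac{x_i+1}{r_i+1}\le2^{-|\tau|}(M+1)^k\le n^{-k}.
\]
\qed
\end{proof}

\begin{theorem}\label{thm:del}
In the strict turnstile model, $2m-1$ copies of the sketch of Lemma~\ref{lem:unit} and $O(k)$ further words give an exact sampler of $k$ keys without replacement that fails with probability at most $1/2$. Hence failure probability $\delta\le1/2$ is achieved with $O(k\log^5n\log(nM)\log(1/\delta))$ words on every execution.
\end{theorem}

\begin{proof}
Besides the independent unit samplers, we keep $|x|$ and a witness. The witness is a uniform list $v\in[n]^k$ with an exact counter for each of its keys. If $x=0$, we output the empty list.

Otherwise we go through the samplers in order and run the erosion process. We subtract the known vector $x-r$ from the next sampler and query it. If it succeeds, its unit is the next draw. Once the process has stopped or has made $m$ steps, each remaining sampler is replaced by a fair coin. Given the past, every trial succeeds with probability exactly $1/2$, and a successful draw is uniform. So the successes are independent fair coins, and they are independent of the draws. With probability exactly $1/2$ there are at least $m$ of them.

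If there are at least $m$ successes, we output the list if the process has stopped, and fail if it has not. In this way each run with $|\tau|\le m$ is output with overall probability $\pi(\tau)/2$.

If there are fewer than $m$ successes, we discard the draws and simulate the tilted process from the start with fresh coins. We fail as soon as it chooses a key that is neither listed nor the next entry of $v$. This simulation needs only $|x|$ and the counters of the witness. If it completes a run $\tau$ with $|\tau|>m$ and $h$ listed keys, we output the list with probability $n^h\pi(\tau)/\tilde\pi(\tau)$. This is at most $1$ by Lemma~\ref{lem:erosion}. In all other cases we fail.

The witness begins with the list of $\tau$ with probability $n^{-h}$. So each run with $|\tau|>m$ is output with overall probability
\[
\frac12\cdot n^{-h}\cdot\tilde\pi(\tau)\cdot\frac{n^h\pi(\tau)}{\tilde\pi(\tau)}=\frac{\pi(\tau)}{2}.
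\]
Summing over all runs, each list $o$ is output with probability $\mu(o)/2$. To reduce the failure probability, take the first success among $\lceil\log_2(1/\delta)\rceil$ independent copies. \qed
\end{proof}

Both restrictions in Theorem~\ref{thm:del} are needed, already for $k=1$ and $M=n$. If weights may be negative, exact sampling by absolute value takes $\Omega(n)$ bits even with failure probability $1/2$ \cite[Theorem~1.2]{jwz}. Next suppose that a sampler never fails. Insert a set $S\subseteq[n]$, and then repeatedly query and delete the reported key. Only finitely many streams arise in this way, so almost every fixing of the random choices gives valid answers on all of them. The state after the insertions then determines $S$, and so it takes $n$ bits.

\subsection{Discussion}

We have not optimized running time or the scratch space of a query. All steps take expected time polynomial in $k$ and $\log(nM)$, except that the search for a key with large $e(i)$ in Lemma~\ref{lem:unit}, as written, scans all $n$ keys. The samplers of Theorems~\ref{thm:window} and~\ref{thm:del} report the sampled keys but not their exact weights.

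Two questions about memory remain. For windows with repeated keys, we ask whether $O(k\log M)$ words suffice, as they do for distinct elements. For deletions, we ask whether exactness costs more than a constant factor over sampling with a small error in variation distance.

\begin{thebibliography}{99}

\bibitem{aghp} N. Alon, O. Goldreich, J. H{\aa}stad, R. Peralta. Simple constructions of almost $k$-wise independent random variables. Random Structures and Algorithms 3(3), 1992.

\bibitem{bdm} B. Babcock, M. Datar, R. Motwani. Sampling from a moving window over streaming data. SODA 2002.

\bibitem{exp} L. Blank, S. Cabello, M. Hajiaghayi, R. Krauthgamer, S. Mahabadi, A. Nusser, J.\,M. Phillips, J. Sauer. The expiration streaming model: diameter, $k$-center, counting, sampling, and friends. arXiv:2509.07587.

\bibitem{bov} V. Braverman, R. Ostrovsky, G. Vorsanger. Weighted sampling without replacement from data streams. Information Processing Letters 115(12), 2015. arXiv:1506.01747.

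\bibitem{boz} V. Braverman, R. Ostrovsky, C. Zaniolo. Optimal sampling from sliding windows. Journal of Computer and System Sciences 78(1), 2012.

\bibitem{cmn} S. Chaudhuri, R. Motwani, V. Narasayya. On random sampling over joins. SIGMOD 1999.

\bibitem{ck} E. Cohen, H. Kaplan. Tighter estimation using bottom $k$ sketches. VLDB 2008.

\bibitem{cpw} E. Cohen, R. Pagh, D.\,P. Woodruff. WOR and $p$'s: sketches for $\ell_p$-sampling without replacement. NeurIPS 2020. arXiv:2007.06744.

\bibitem{dgim} M. Datar, A. Gionis, P. Indyk, R. Motwani. Maintaining stream statistics over sliding windows. SIAM Journal on Computing 31(6), 2002.

\bibitem{es} P.\,S. Efraimidis, P.\,G. Spirakis. Weighted random sampling with a reservoir. Information Processing Letters 97(5), 2006.

\bibitem{fis} G. Frahling, P. Indyk, C. Sohler. Sampling in dynamic data streams and applications. SoCG 2005.

\bibitem{gm} S. Ganguly, A. Majumder. CR-precis: a deterministic summary structure for update data streams. ESCAPE 2007.

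\bibitem{gl} R. Gemulla, W. Lehner. Sampling time-based sliding windows in bounded space. SIGMOD 2008.

\bibitem{glmp} A. G\"obel, J. Liu, P. Manurangsi, M. Pappik. Perfect sampling from rapid mixing. arXiv preprint, 2024.

\bibitem{ioffe} S. Ioffe. Improved consistent sampling, weighted minhash and L1 sketching. ICDM 2010.

\bibitem{jw} R. Jayaram, D.\,P. Woodruff. Perfect $L_p$ sampling in a data stream. FOCS 2018. arXiv:1808.05497.

\bibitem{jwz} R. Jayaram, D.\,P. Woodruff, S. Zhou. Truly perfect samplers for data streams and sliding windows. PODS 2022. arXiv:2108.12017.

\bibitem{ss} A. Metwally, D. Agrawal, A. El Abbadi. Efficient computation of frequent and top-$k$ elements in data streams. ICDT 2005.

\bibitem{pw} S. Pettie, D. Wang. Universal perfect samplers for incremental streams. SODA 2025. arXiv:2407.04931.

\bibitem{vitter} J.\,S. Vitter. Random sampling with a reservoir. ACM Transactions on Mathematical Software 11(1), 1985.

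\end{thebibliography}

\end{document}
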